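# How Much Does Another Study Help? Minimax Rates for the Shared Covariance in Multi-Study Factor Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-study factor models write the covariance of each study as a shared matrix plus a low-rank study-specific term. Their purpose is to learn the shared matrix more precisely as studies accumulate, but existing guarantees fix the number of studies or require the factors to be estimable within each study. We determine the precision that can be reached without either restriction.

Consider $S\gtrsim d$ studies, each with $m$ observations in dimension $d$ and at most $r$ specific factors, whose loadings follow an unknown law that favors no direction strongly. For fixed $r$, large $d$ and $m>r$, the minimax spectral-norm error for the shared covariance is of order
$$\sqrt{\frac{d}{Sm}}\Big(1+\frac{S}{d^2}\Big)^{r/(2r+2)}.$$
Heterogeneity is therefore free up to $d^2$ studies, after which the error decays only as $S^{-1/(2r+2)}$. We find the sharp rate at every factor strength, and one estimator attains all of these rates. We also find the smallest useful study size. At a fixed factor strength, $r+1$ observations per study give root-$S$ consistency, while with $r$ observations no estimator beats a power of $1/\log S$.

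## 1 Introduction

The same variables are often measured in many laboratories, cohorts or batches. Each source contributes dependence of its own, and the scientific target is the dependence common to all of them. Pooling the data averages the source-specific terms but does not remove them. Multi-study factor analysis (De Vito et al., 2019, 2021) models them as low-rank additions to a shared covariance.

The subspace factor analysis (SUFA) model of Chandra, Dunson and Xu (2025) places the specific loadings inside the shared loading space. All studies then have the same factor space, so the two components cannot be separated by intersecting subspaces. Chandra et al. prove a posterior contraction rate with the pooled sample size in the denominator, which suggests that every additional study counts in full. Their theorem, however, has a fixed number of studies, and the specific ranks must sum to at most the shared rank. They note that this condition fails when studies are numerous. They give no guarantee for the shared covariance in that case.

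This is an incidental parameter problem (Neyman and Scott, 1948). Each study brings new unknown loadings, and a small study cannot estimate its own. Errors in those estimates need not average out. It is thus unclear whether the shared covariance can be estimated consistently from studies of bounded size, and at what rate.

We answer both questions. The upper bound rests on the fact that minors of order $r+1$ vanish on matrices of rank $r$ and can be estimated without bias from $r+1$ observations. This gives equations for the shared covariance that hold whatever the specific loadings are. The equations degenerate when factors are weak or the rank is overspecified, and our estimator adapts by choosing among minors of different orders. For the lower bound, we hide a change in the shared covariance from the first $2r+1$ moments of a study. The bounds match in the dimension, the number of studies, their size and the factor strength, with no logarithmic factors.

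Section 2 describes the model and related work. Section 3 states the rates, Section 4 constructs the estimator, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Factor Analysis with Many Studies

We observe $S$ independent studies of size $m$, and write $n=Sm$. The model is
$$Y_{s,1},\dots,Y_{s,m}\mid\Gamma_s\overset{\rm iid}{\sim}\mathrm N_d(0,\Sigma+\Gamma_s),\qquad \Gamma_s\overset{\rm iid}{\sim}G.\tag{1}$$
Here $G$ is an unknown law on positive semidefinite (psd) matrices of rank at most $r$, and the target is $\Sigma$. Treating incidental parameters as draws from an unknown law follows Kiefer and Wolfowitz (1956).

SUFA is the case
$$\Sigma=\Lambda\Lambda^{\rm T}+\Delta,\qquad \Gamma_s=\Lambda A_sA_s^{\rm T}\Lambda^{\rm T},\tag{2}$$
with $\Lambda$ of order $d\times q$, $A_s$ of order $q\times r$, and $\Delta$ diagonal. Within the column space of $\Lambda$, this is model (1) in dimension $q$ with an unstructured shared covariance. We therefore study (1) first and return to (2) in Corollary 2.

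**Related works:** Mauri, Anceschi and Dunson (2025) give high-dimensional theory for multi-study factor analysis with $S$ fixed and all loadings linearly independent. A larger literature estimates a shared *subspace* as the intersection of the studies' loading spaces (Shi and Al Kontar, 2024; Gu, Liao and Cai, 2026). Within it, Yang and Ma (2025) show that spectral estimators can have an error that persists as $S\to\infty$, and Li and Lyu (2025) obtain vanishing error under random designs. These analyses first recover the factor space of each study. Under (2), that space says nothing about how variance divides between $\Sigma$ and $\Gamma_s$. Yang and Wu (2026) find transitions in task size relative to rank for a different problem, subspace estimation in random-effects regression.

Several of our tools are established. Vanishing minors are classical in factor analysis; see Drton, Massam and Olkin (2008) for their sampling moments. Directionwise median-of-means estimation is surveyed by Lugosi and Mendelson (2019). Slow rates caused by matching moments are familiar from finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020) and multi-reference alignment (Bandeira, Niles-Weed and Rigollet, 2020). Our lower bounds use their link between moments and divergences.

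### 2.1 Separating Shared from Specific Variation

Some condition on $G$ is needed. If every $\Gamma_s$ equals $vv^{\rm T}$, that term could as well belong to $\Sigma$. Chandra et al. call this *information switching*. We exclude it by requiring that no fixed direction receive much more than its share of the specific variation.

For a symmetric matrix $X$ with eigenvalues $x_a$ and orthonormal eigenvectors $u_a$, define
$$e_k(X)=\sum_{|J|=k}\prod_{a\in J}x_a,\qquad R_k(X)=\sum_{|J|=k}\Big(\prod_{a\in J}x_a\Big)\sum_{a\in J}u_au_a^{\rm T}.$$
Both are homogeneous polynomials of degree $k$ in $X$. For example, $R_1(X)=X$ and $R_2(X)=\operatorname{tr}(X)X-X^2$. We have $\operatorname{tr}R_k=ke_k$, and $R_k(X)=0$ when $X$ has rank less than $k$. For psd $X$, $e_k$ is the total squared volume spanned by sets of $k$ factors, and $v^{\rm T}R_kv$ is the part that involves the direction $v$.

Write $\bar e_j=\mathbb E\,e_j(\Gamma)$ and $\bar R_j=\mathbb E\,R_j(\Gamma)$ for $\Gamma\sim G$. Thus $\bar e_0=1$ and $\bar e_{r+1}=0$. The norm $\|\cdot\|$ is spectral for matrices and Euclidean for vectors and tensors, and $\|\cdot\|_F$ is the Frobenius norm.

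## 3 Minimax Rates

**Data-generating mechanism:** Let $\mathcal P(L,\lambda)$ be the set of pairs $(\Sigma,G)$ satisfying the following conditions.

- **(C1)** $\Sigma$ is psd, $\|\Sigma\|\le2$, and every $\bar e_j$ is finite.
- **(C2)** $[\mathbb E\{v^{\rm T}R_j(\Gamma)v\}^2]^{1/2}\le L\bar e_j/d$ for all unit vectors $v$ and $1\le j\le r$.
- **(C3)** $\bar e_j\ge\lambda\bar e_{j-1}$ for $1\le j\le r$.

Condition (C1) fixes the scale. For $r=1$, (C2) is a bound on the fourth moments of projections of the loading vector. Condition (C3) says that the factors have average strength at least of order $\lambda$. It is vacuous when $\lambda=0$, and then factors may be arbitrarily weak or absent. There is no upper bound on their strength.

**Lemma 1.** *Let $\Gamma=\sum_{h=1}^r\ell_hx_hx_h^{\rm T}$, with constants $\ell_1\ge\dots\ge\ell_r\ge0$ and possibly dependent random vectors $x_h$. Suppose that for some $a_0\geq 1$, all $h$ and all unit $v$,*
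$$\mathbb E\|x_h\|^{4r}\le a_0^{4r},\qquad \mathbb E|\sqrt d\,v^{\rm T}x_h|^{4r}\le a_0^{4r},\qquad \Pr\{s_{\min}[x_1\cdots x_r]\ge1/a_0\}\ge1/a_0,$$
*where $s_{\min}$ is the least singular value. Then (C2) holds and $\bar e_j\ge\ell_j\bar e_{j-1}/K$, with $L$ and $K$ depending only on $(r,a_0)$.*

In particular, Gaussian loadings with any well-conditioned covariance and any column scales are allowed. This includes the Gaussian prior that SUFA places on $A_s$.

**Main results:** Put
$$\vartheta=\max\Big\{\lambda\sqrt{\frac md},\ \Big(\frac{d^2}{S}\Big)^{1/(2r+2)}\Big\},\qquad \varepsilon_n=\sqrt{\frac dn}\ \min(1,\vartheta)^{-r}.\tag{3}$$

**Theorem 1 (Minimax rate).** *For every $r\ge1$ there is $L_0$ such that, for every $L\ge L_0$, the following holds with a constant $K_0=K_0(r,L)$. Let $d\ge K_0$, $S\ge K_0d$, $m\ge r+1$ and $\lambda\ge0$.*

*(a) The estimator $\widehat\Sigma$ of Section 4, which does not depend on $\lambda$, satisfies*
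$$\sup_{\mathcal P(L,\lambda)}\Pr(\|\widehat\Sigma-\Sigma\|>K_0\varepsilon_n)\le e^{-d}.$$

*(b) Every estimator $\widetilde\Sigma$ satisfies*
$$\sup_{\mathcal P(L,\lambda)}\Pr(\|\widetilde\Sigma-\Sigma\|\ge\varepsilon_n/K_0)\ge1/4.$$

With $\lambda_*=\sqrt{d/m}\,(d^2/S)^{1/(2r+2)}$, the rate has three regimes.

| Regime | Minimax error |
|---|---|
| $S\le d^2$ or $\lambda\ge\sqrt{d/m}$ | $\sqrt{d/n}$ |
| $S\ge d^2$ and $\lambda_*\le\lambda\le\sqrt{d/m}$ | $\sqrt{d/n}\,\{d/(m\lambda^2)\}^{r/2}$ |
| $S\ge d^2$ and $\lambda\le\lambda_*$ | $(dm)^{-1/2}(d^2/S)^{1/(2r+2)}$ |

The first row is the rate for $n$ homogeneous observations. The level $\sqrt{d/m}$ is the usual spectral threshold for seeing a factor in a single study. In the second row, factors may lie below this threshold, yet root-$S$ estimation is possible. The third row describes what can be guaranteed with no assumption on strength. There, halving the error requires $4^{r+1}$ times as many studies, or studies only four times as large.

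For fixed $d$ and $\lambda>0$, Theorem 1 gives the rate $S^{-1/2}$ already at $m=r+1$. Removing one observation from each study destroys every polynomial rate.

**Theorem 2 (Smallest study size).** *Fix $r$, $L\ge L_0$, $d\ge K_0$ and $\lambda\ge0$, and let $m\le r$. There are $a,K>0$, depending only on $(d,r,\lambda)$, such that for all $S\ge2$ and every estimator,*
$$\sup_{\mathcal P(L,\lambda)}\Pr\{\|\widetilde\Sigma-\Sigma\|\ge(\log S)^{-a}/K\}\ge1/4.$$

In practice the rank is set to an upper bound. The next result shows that the exponent is governed by the number of factors whose presence is in doubt.

**Corollary 1 (Cost of overspecification).** *Let $1\le r'\le r$, and restrict $\mathcal P(L,\lambda)$ by requiring $\bar e_j\ge\sqrt{d/m}\,\bar e_{j-1}$ for $j\le r-r'$. Then Theorem 1 holds, for the same estimator, with $r'$ in place of $r$ in (3).*

Finally, consider SUFA. Let $V$ be an orthonormal basis of the column space of $\Lambda$, and write $\Gamma_s=V\Gamma_s^\circ V^{\rm T}$. Let $\varepsilon_n(q)$ denote (3) with $q$ in place of $d$.

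**Corollary 2 (Subspace factor analysis).** *Assume (2) with $\|\Sigma\|\le2$, and let the law of $\Gamma_s^\circ$ satisfy (C1)–(C3) in dimension $q$. Let $L\ge L_0$, $q\ge K_0$ and $S\ge K_0q$, with $K_0$ enlarged if necessary.*

*(a) Theorems 1(b) and 2 hold with $q$ in place of $d$, even if $V$ and $\Delta$ are known.*

*(b) Let $m\ge r+1$. Suppose independent studies provide a matrix $\check\Sigma$ and an orthonormal $d\times q$ matrix $\check V$ with*
$$\|\check\Sigma-(\Sigma+\mathbb E\Gamma)\|\le\eta,\qquad\|(I-\check V\check V^{\rm T})V\|\le\eta\le1/2.$$
*Then $\Sigma$ can be estimated within $K_0\varepsilon_n(q)+2\eta(1+\|\mathbb E\Gamma\|)$ with probability at least $1-e^{-q}$.*

The inputs in (b) concern only the pooled covariance, which is that of an ordinary $q$-factor model. The additional price of separating shared from specific variation is thus $\varepsilon_n(q)$. By (a), no procedure retains an $n^{-1/2}$ rate uniformly as studies accumulate, unless the specific factors are bounded below in strength.

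## 4 Estimation by Vanishing Minors

Split each study into $r+1$ groups of $\lfloor m/(r+1)\rfloor$ observations. Let $W_{s,a}$ be the average of $Y_{s,i}Y_{s,i}^{\rm T}$ over group $a$. Let $R_k[X_1,\dots,X_k]$ be the symmetric multilinear form with $R_k[X,\dots,X]=R_k(X)$. For a symmetric candidate $T$ and $1\le k\le r+1$, put
$$Z_{s,k}(T)=R_k[W_{s,1}-T,\dots,W_{s,k}-T].$$
The groups are independent given $\Gamma_s$, so
$$M_k(T):=\mathbb EZ_{s,k}(T)=\mathbb ER_k(\Gamma+\Sigma-T).$$
In particular, $M_{r+1}(\Sigma)=0$ for every $G$.

To estimate $M_k(T)$, form $40d$ disjoint blocks of $\lfloor S/(40d)\rfloor$ studies. Fix a $1/4$-net $\mathcal N$ of the unit sphere with at most $9^d$ points. For $v\in\mathcal N$, take the median of the block averages of $v^{\rm T}Z_{s,k}(T)v$. Let $\widehat M_k(T)$ be a symmetric matrix whose quadratic form is closest to these medians in maximum error over $\mathcal N$.

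The algorithm is motivated by an approximation made precise in Lemma 3. Let $[z^k]$ extract a power series coefficient, and put $\bar e(z)=\sum_j\bar e_jz^j$ and $\bar R(z)=\sum_j\bar R_jz^j$. With $C=\Sigma-T$ and $\tau=\operatorname{tr}C$,
$$M_k(T)\approx[z^k]\,e^{\tau z}\{\bar R(z)+z\bar e(z)C\}.$$
The scalar $\tau$ can be recovered because $\bar e(z)$ has nonnegative coefficients and degree at most $r$. After removing $e^{\tau z}$, the coefficient of $z^{j+1}$ is $\bar R_{j+1}+\bar e_jC$. We choose an order $j$ at which $\bar R_{j+1}$ is negligible, and read off $C$.

**Algorithm 1.** Start with $T=0$ and $c=2d$. While $c\ge d/\sqrt n$, repeat these steps.

1. Set $H_k=c^{-k}\widehat M_k(T)$ for $1\le k\le r+1$, and
$$b_j(t)=[z^j]\,e^{-tz}\Big\{1+\sum_k\operatorname{tr}(H_k)z^k/k\Big\}.$$
2. Choose $\widehat\tau\in[-1,1]$ minimizing $\max\{|b_{r+1}(t)|,-b_1(t),\dots,-b_r(t)\}$.
3. Choose $j\in\{0,\dots,r\}$ maximizing $(4L)^jb_j(\widehat\tau)$. The maximum is positive because $b_0=1$.
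4. Set $\widehat C=b_j(\widehat\tau)^{-1}[z^{j+1}]\,e^{-\widehat\tau z}\sum_kH_kz^k$.
5. If $d\|\widehat C\|\le2$, replace $T$ by $T+c\widehat C$. In either case, replace $c$ by $c/2$.

Return $\widehat\Sigma=T$.

Each pass halves a bound on the error until the statistical limit is reached. Later passes can move $T$ only by a geometrically decreasing amount, so the algorithm need not know where that limit lies.

## 5 Discussion

The shared covariance can be learned from many studies that are individually too small to reveal their own factors. At a fixed factor strength, $r+1$ observations per study are necessary and sufficient for root-$S$ estimation. Without a strength assumption, borrowing of information is fully efficient in order up to $d^2$ studies, or $q^2$ within the SUFA subspace. Beyond that point, larger studies are worth far more than additional ones.

The results have limitations. The constants depend on $r$ and $L$, and the proof gives large values. The net makes the estimator exponential in the working dimension, which is $q$ for SUFA. Theorem 2 does not identify the exact logarithmic rate. Its construction also uses the fact that (C3) constrains average strength rather than the strength in every study. Whether a posterior that also learns $G$ attains (3) remains open.

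## Appendix

Throughout, $\sigma=\sqrt{d/m}$ and $\delta=d/\sqrt S$, and we take $L_0\ge1$. Unless stated otherwise, $K$ and the constants in $O(\cdot)$ depend only on $(r,L)$ and may change between occurrences. Auxiliary notation is local to each subsection.

### A.1 Preliminaries and Proof of Lemma 1

Fix a unit vector $v$. On $(\mathbb R^d)^{\otimes k}$, let $\Pi$ be the orthogonal projection onto the antisymmetric tensors of the form $v\wedge\omega$. Let $\mathsf N$ be the sum, over the $k$ slots, of $vv^{\rm T}$ acting in that slot. The psd operator $\mathsf N$ preserves the antisymmetric tensors and agrees with $\Pi$ on them, so $\Pi\preceq\mathsf N$. Moreover,
$$v^{\rm T}R_k[X_1,\dots,X_k]v=\operatorname{tr}\{\Pi(X_1\otimes\dots\otimes X_k)\}.\tag{4}$$
Indeed, both sides are symmetric and multilinear. When all $X_a$ are equal, they agree by computing the trace in wedges of eigenvectors.

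For $\Gamma=\sum_h\phi_h\phi_h^{\rm T}$, write $\phi_J=\bigwedge_{h\in J}\phi_h$, normalized so that $\|\phi_J\|^2$ is the Gram determinant. Let $\iota_v$ denote contraction with $v$. Then
$$e_j(\Gamma)=\sum_{|J|=j}\|\phi_J\|^2,\qquad v^{\rm T}R_j(\Gamma)v=\sum_{|J|=j}\|\iota_v\phi_J\|^2.\tag{5}$$

**Proof of Lemma 1.** We have
$$\|\iota_vx_J\|\le\sum_{h\in J}|v^{\rm T}x_h|\prod_{h'\in J\setminus\{h\}}\|x_{h'}\|.$$
By Hölder's inequality, its $L^4$ norm is at most $ja_0^j/\sqrt d$. Also $a_0^{-2j-1}\le\mathbb E\|x_J\|^2\le a_0^{2j}$. Substitution in (5) gives (C2) and $\bar e_j\asymp\ell_1\cdots\ell_j$. ∎

### A.2 Proof of Theorem 1(a)

**Lemma 2 (Concentration).** *With probability at least $1-e^{-d}$, simultaneously for all $k\le r+1$, $c>0$ and symmetric $T$ with $d\|\Sigma-T\|\le c$,*
$$d\|\widehat M_k(T)-M_k(T)\|\le K\sqrt{\frac dS}\sum_{j\le k}\bar e_jc^{k-j}+K\delta\sum_{l\ge1,\ j+l\le k}\bar e_j\sigma^lc^{k-j-l}.\tag{6}$$

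*Proof.* Fix $v$ and $k$. For psd matrices $A_a$, let $\mathbf A=A_1\otimes\dots\otimes A_k$ and
$$N(A_1,\dots,A_k)=\|\Pi\mathbf A\Pi\|_F=\|\mathbf A^{1/2}\Pi\mathbf A^{1/2}\|_F.$$
This function is symmetric, and is homogeneous and subadditive in each argument. It vanishes if a rank-one argument is repeated.

Say that a random matrix $X$ is *dominated* by $A$ if $\mathbb E\{\operatorname{vec}(X)\operatorname{vec}(X)^{\rm T}\}\preceq A\otimes A$. Tensor products preserve the order of psd matrices. Hence, for independent $X_a$ dominated by $A_a$,
$$\mathbb E[\operatorname{tr}\{\Pi(X_1\otimes\dots\otimes X_k)\}]^2\le N(A_1,\dots,A_k)^2.\tag{7}$$

Given $\Gamma$, the matrix $W_{s,a}-\Sigma$ has mean $\Gamma$, and $\langle\Gamma,H\rangle^2\le r\|\Gamma^{1/2}H\Gamma^{1/2}\|_F^2$ for all $H$. Its covariance is at most $(K/m)(\Sigma+\Gamma)^{\otimes2}$. It is therefore dominated by $KA$, where $A=\Gamma+m^{-1/2}I$.

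Put $P=I-vv^{\rm T}$ and $Q=P+d^{-1/2}vv^{\rm T}$. Write $\Sigma-T=Q^{1/2}C'Q^{1/2}$. Then
$$\|C'\|_F^2\le\|\Sigma-T\|^2\operatorname{tr}Q^{-2}\le2c^2/d.\tag{8}$$
Expanding (4) gives
$$v^{\rm T}Z_{s,k}(T)v=\sum_{\mathcal I\subseteq\{1,\dots,k\}}\langle U_{\mathcal I},C'^{\otimes|\mathcal I|}\rangle,$$
where the random tensors $U_{\mathcal I}$ do not depend on $T$.

Let $i=|\mathcal I|$. Replacing the $i$ copies of $C'$ by independent standard Gaussian matrices gives a variable with second moment $\mathbb E\|U_{\mathcal I}\|^2$. For such a matrix $X$, the product $Q^{1/2}XQ^{1/2}$ is dominated by $Q$. Thus (7) yields
$$\mathbb E(\|U_{\mathcal I}\|^2\mid\Gamma)\le KN(A,\dots,A,Q,\dots,Q)^2,$$
with $i$ copies of $Q$.

Expand $A$ and $Q$ into multiples of $P$, $vv^{\rm T}$ and the eigenprojections $u_hu_h^{\rm T}$ of $\Gamma$. Only two kinds of term survive. For $|J|=j$, they satisfy
$$N(\{u_hu_h^{\rm T}\}_{h\in J},P,\dots,P)\le d^{(k-j)/2}\sum_{h\in J}(v^{\rm T}u_h)^2,$$
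$$N(\{u_hu_h^{\rm T}\}_{h\in J},vv^{\rm T},P,\dots,P)\le d^{(k-j-1)/2}.$$
For the first, $\mathbf A$ is a projection of rank at most $d^{k-j}$, and $\|\mathbf A\Pi\mathbf A\|\le\|\mathbf A\mathsf N\mathbf A\|=\sum_{h\in J}(v^{\rm T}u_h)^2$. For the second, use $N\le\|\mathbf A\|_F$.

In the second kind of term, $vv^{\rm T}$ comes from a copy of $A$, or from a copy of $Q$ with an extra factor $d^{-1/2}$. Summing with the eigenvalues as weights gives
$$N(A,\dots,A,Q,\dots,Q)\le Kd^{i/2}\sum_{j+l=k-i}\sigma^l\Big\{v^{\rm T}R_j(\Gamma)v+e_j(\Gamma)\Big(\frac1d+\frac{\mathbf 1_{l\ge1}}{\sqrt d}\Big)\Big\}.$$
Summing (C2) over an orthonormal basis shows that $\mathbb Ee_j(\Gamma)^2\le L^2\bar e_j^2$. Consequently
$$(\mathbb E\|U_{\mathcal I}\|^2)^{1/2}\le Kd^{i/2-1}\sum_{j+l=k-i}\sigma^l\bar e_j(1+\sqrt d\,\mathbf 1_{l\ge1}).\tag{9}$$

Call a block *good* if, for every $\mathcal I$, its average of $U_{\mathcal I}$ is within $K\sqrt{d/S}$ times (9) of the mean. By Chebyshev's inequality, a block is good with probability at least $3/4$. Goodness does not depend on $T$. By (8), on a good block the error in the average of $d\,v^{\rm T}Z_{s,k}(T)v$ is at most the right side of (6).

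By Hoeffding's inequality, more than half of the blocks are good except with probability $e^{-5d}$. A union bound over $v\in\mathcal N$ and $k$ costs a factor $(r+1)9^d\le e^{4d}$. Finally, the definition of $\widehat M_k$ and the net each lose a factor of at most two. ∎

**Lemma 3 (Expansion).** *Let $C$ be symmetric with $\|C\|\le1/d$. Put $\tau=\operatorname{tr}C$ and $B=\max_{0\le j\le r}\bar e_j$. For $k\le r+1$,*
$$\mathbb Ee_k(\Gamma+C)=[z^k]e^{\tau z}\bar e(z)+O(B/d),$$
$$\mathbb ER_k(\Gamma+C)=[z^k]e^{\tau z}\{\bar R(z)+z\bar e(z)C\}+O(Bd^{-3/2}).$$

*Proof.* We use the polynomial identities
$$\sum_kz^ke_k(X)=\det(I+zX),\qquad\sum_kz^kR_k(X)=\det(I+zX)I-\operatorname{adj}(I+zX).$$
Take complex $z$ with $|z|=1$, and put $D=(I+zC)^{-1/2}$ and $\widetilde\Gamma=D\Gamma D$. Since $I+z(\Gamma+C)=D^{-1}(I+z\widetilde\Gamma)D^{-1}$,
$$\sum_kz^ke_k(\Gamma+C)=\det(I+zC)\sum_{j\le r}z^je_j(\widetilde\Gamma),$$
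$$\sum_kz^kR_k(\Gamma+C)=\det(I+zC)\sum_{j\le r}z^j\{e_j(\widetilde\Gamma)(I-D^2)+DR_j(\widetilde\Gamma)D\}.$$
Here $\det(I+zC)=e^{\tau z}+O(1/d)$, $D=I+O(1/d)$ and $I-D^2=zC+O(d^{-2})$.

On antisymmetric tensors, $\Gamma^{\otimes j}$ is psd with trace $e_j(\Gamma)$, and $D^{\otimes j}=I+O(1/d)$. Hence $|e_j(\widetilde\Gamma)-e_j(\Gamma)|\le Ke_j(\Gamma)/d$. By (4) and the Cauchy–Schwarz inequality, for real unit $v$,
$$|v^{\rm T}\{R_j(\widetilde\Gamma)-R_j(\Gamma)\}v|\le\frac Kd\{e_j(\Gamma)\,v^{\rm T}R_j(\Gamma)v\}^{1/2}+\frac K{d^2}e_j(\Gamma).$$
By (C2), the expectation is $O(Bd^{-3/2})$. Applying this to the real and imaginary parts gives $\|\mathbb ER_j(\widetilde\Gamma)-\bar R_j\|\le KBd^{-3/2}$. Also $\|\bar R_j\|\le LB/d$.

Both claimed approximations therefore hold for the generating functions on $|z|=1$. Cauchy's coefficient formula completes the proof. ∎

**Lemma 4 (Halving).** *There is $\kappa=\kappa(r,L)>0$ with the following property. Let $d\ge\kappa^{-2}$, $d\|\Sigma-T\|\le c$ and $B_c=\max_j\bar e_jc^{-j}$. Suppose that*
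$$d\|\widehat M_k(T)-M_k(T)\|\le\kappa B_cc^k\qquad(1\le k\le r+1).\tag{10}$$
*Then one pass of Algorithm 1 produces $T'$ with $d\|\Sigma-T'\|\le c/2$.*

*Proof.* Condition (C2) is scale invariant, so we may take $c=1$. Write $B=B_1$, $C=\Sigma-T$ and $\tau=\operatorname{tr}C\in[-1,1]$. By Lemma 3 and (10), uniformly in $|t|\le1$ and $k\le r+1$,
$$b_k(t)=[z^k]e^{(\tau-t)z}\bar e(z)+O(\kappa B).\tag{11}$$
The objective in Step 2 is $O(\kappa B)$ at $t=\tau$. Writing $b_k=b_k(\widehat\tau)$, we get $|b_{r+1}|\le K\kappa B$ and $b_k\ge-K\kappa B$ for all $k\le r+1$.

Let $u=\tau-\widehat\tau$. We claim that $|u|^{r+1}\le K\kappa$. If $u\ge0$, all terms in the coefficient in (11) are nonnegative. Thus $b_{r+1}\ge Bu^{r+1}/K-K\kappa B$, and the claim follows.

If $u<0$, invert (11):
$$\bar e_k=\sum_{i\le k}b_i\frac{|u|^{k-i}}{(k-i)!}+O(\kappa B).$$
For small $\kappa$, these equations with $k\le r$ imply $\max_{i\le r}b_i\ge B/K$. The equation with $k=r+1$ then gives $0\ge B|u|^{r+1}/K-K\kappa B$. This proves the claim.

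Put $\kappa'=\kappa^{1/(r+1)}$. The coefficients of $\bar R(z)+z\bar e(z)C$ are $O(B/d)$. For $j\le r$, Lemma 3 therefore gives
$$b_j=\bar e_j+O(\kappa'B),\qquad[z^{j+1}]e^{-\widehat\tau z}\sum_kH_kz^k=\bar R_{j+1}+b_jC+O(\kappa'B/d).$$

The index chosen in Step 3 satisfies $b_j\ge(4L)^{-r}B/2$. It also satisfies $\bar e_{j+1}\le b_j/(4L)+K\kappa'B$: by maximality if $j<r$, and because $\bar e_{r+1}=0$ if $j=r$. Since $d\|\bar R_{j+1}\|\le L\bar e_{j+1}$,
$$d\|\widehat C-C\|\le\tfrac14+K\kappa'\le\tfrac12$$
for small $\kappa$. In particular, the update in Step 5 is accepted. ∎

**Proof of Theorem 1(a).** Work on the event of Lemma 2. Let $\vartheta_1=\min(1,\vartheta)$, and suppose that
$$c\ge K_1d\varepsilon_n=K_1\delta\sigma\vartheta_1^{-r},\qquad K_1\ge1.$$
We verify (10). After division by $c^k$, the first part of (6) is at most $K\sqrt{d/S}\,B_c$. A term in the second part is a constant times
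$$\frac{\delta\sigma}{c}\cdot\Big(\frac\sigma c\Big)^{l-1}\bar e_jc^{-j},\qquad j+l-1\le r.\tag{12}$$
The first factor is at most $\vartheta_1^r/K_1$. The second is at most $\vartheta_1^{-r}B_c$, for the following reasons.

- If $\vartheta=\lambda/\sigma$, then (C3) gives $\sigma^{l-1}\bar e_j\le\vartheta^{-(l-1)}\bar e_{j+l-1}$.
- If $\vartheta=\delta^{1/(r+1)}$, then $c/\sigma\ge\vartheta^{r+1}\vartheta_1^{-r}\ge\vartheta_1$.

Thus (10) holds when $K_1$ and $S/d$ are large enough.

Initially $d\|\Sigma-T\|\le c$. By Lemma 4, this persists until $c$ first takes a value $c_*<K_1d\varepsilon_n$. The loop does not end earlier, because $\varepsilon_n\ge n^{-1/2}$. All later updates together have norm at most $4c_*/d$. Hence $\|\widehat\Sigma-\Sigma\|\le5K_1\varepsilon_n$. ∎

### A.3 Proof of Theorem 1(b)

Constants in this subsection depend only on $r$. We use Fano's inequality in the following form (Tsybakov, 2009, Chapter 2). If $N\ge8$ laws all have Kullback–Leibler (KL) divergence at most $(\log N)/8$ to one reference law, then every test errs with probability at least $1/2$ under one of them.

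For large $d$, there are at least $e^{d/K}$ unit vectors $v$ whose pairwise inner products are at most $1/2$ in absolute value. The matrices $vv^{\rm T}$ are then $1/2$-separated. It suffices to construct members of $\mathcal P(L,\lambda)$ with $\Sigma_v=I+\gamma vv^{\rm T}$ and $\gamma\ge\varepsilon_n/K$, whose KL divergence to a common law is a small multiple of $d$.

Let $\vartheta_0$ be a small constant. If $\vartheta\ge\vartheta_0$, take one admissible $G$ from Lemma 1 and $\gamma=\alpha_0\sqrt{d/n}$, with $\alpha_0$ small. Adding the specific factors cannot increase KL divergence. The divergence to $(I,G)$ is thus at most $n\gamma^2=\alpha_0^2d$, as required.

From now on, assume $\vartheta<\vartheta_0$. With $K_2\ge1$ a large constant, put
$$\theta=K_2\vartheta,\qquad\beta=\frac{\theta}{\sqrt{dm}},\qquad\alpha=\alpha_0\delta\theta^{-r-1}\le\alpha_0,\qquad\gamma=\alpha\beta=\alpha_0\sqrt{\frac dn}\,\theta^{-r}.$$
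We choose $\vartheta_0$ after $K_2$, so that $\theta$ is as small as needed.

**Step 1: The reference law.** Let $D$ be an $r\times r$ diagonal matrix. With probability $1/2$ it is zero, and otherwise its diagonal entries are independent and uniform on $[1,2]$. Independently, let $\Xi$ be a standard Gaussian $d\times r$ matrix conditioned on $\|\Xi\|_F^2\le2rd$. The conditioning event has probability at least $1/2$. Set
$$\Sigma=I,\qquad\Gamma=\beta\,\Xi D^2\Xi^{\rm T}.$$
Lemma 1 applies with $\ell_h=\beta d=\theta\sigma\ge K_2\lambda$. It also applies to any law whose density with respect to this one lies in $[1/2,3/2]$. All these laws satisfy (C2) and (C3) for suitable $L_0$ and $K_2$.

The reference law is rotation invariant, so we take $v$ to be the first coordinate vector. Let $\xi^{\rm T}$ be the first row of $\Xi$, and let $\Xi_\perp$ contain the other rows.

**Step 2: Matching moments.** We construct a function $\psi(D,\Xi)$ that is even in $\xi$, vanishes when $\|\xi\|>1$, and satisfies $|\psi|\le K$ and $\mathbb E(\psi\mid D,\Xi_\perp)=0$. It will also satisfy
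$$\mathbb E\{(1+\alpha\psi)\,p(\Gamma+\gamma vv^{\rm T})\}=\mathbb E\,p(\Gamma)\tag{13}$$
for every polynomial $p$ of degree at most $r$.

Our $\psi$ will be invariant under orthogonal maps fixing $v$, so it suffices to treat invariant $p$. Write a symmetric matrix $X$ in blocks as $(X_{11},X_{\perp1},X_\perp)$. By the first fundamental theorem for the orthogonal group (Weyl, 1939), its invariant polynomials are generated by $X_{11}$, $X_{\perp1}^{\rm T}X_\perp^{j-1}X_{\perp1}$ and $\operatorname{tr}X_\perp^j$, for $j\ge1$.

Let $A=D\Xi_\perp^{\rm T}\Xi_\perp D/d$. At $X=\Gamma$, the generators of degree at most $r$ are deterministic multiples of
$$x_j=\xi^{\rm T}DA^jD\xi\quad(0\le j<r),\qquad t_j=\operatorname{tr}A^j\quad(1\le j\le r).$$
Adding $\gamma vv^{\rm T}$ changes only $x_0$, which increases by $\alpha$. Thus (13) follows if, for all polynomials $P(x,t)$ of degree at most $r$,
$$\mathbb E(\psi P)=\mathcal L(P):=\alpha^{-1}\mathbb E\{P(x_0-\alpha,x_1,\dots,x_{r-1},t)-P(x,t)\}.\tag{14}$$
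The moments of $(x,t)$ are bounded uniformly in $d$. Hence $\mathcal L$ is bounded on the coefficients of $P$, uniformly in $d$ and $\alpha\le1$. It vanishes on polynomials in $t$ alone.

Let $\mathcal V$ be the span of the monomials of degree at most $r$ that involve some $x_j$. Define
$$\mathcal E=\{D\ne0,\ \|\xi\|\le1,\ \|\Xi_\perp^{\rm T}\Xi_\perp/d-I\|\le1/2\},\qquad P^\circ=\mathbf 1_{\mathcal E}\{P-\mathbb E(P\mid D,\Xi_\perp,\mathcal E)\}.$$
Given $(D,\Xi_\perp,\mathcal E)$, the vector $\xi$ is standard Gaussian restricted to the unit ball. As $d\to\infty$, the quadratic form $\mathbb E(P^\circ)^2$ on $\mathcal V$ converges, by bounded convergence, to the corresponding form with $A=D^2$. In that limit,
$$x_j=\sum_hD_{hh}^{2j+2}\xi_h^2,\qquad t_j=\sum_hD_{hh}^{2j}.$$

The limiting form is positive definite. Suppose it vanishes at $P\in\mathcal V$. For almost every nonzero $D$, the Vandermonde determinant shows that $x$ ranges over a set with interior. So $P(\cdot,t)$ is constant, and equals $P(0,t)=0$. Since $t$ ranges over a set of positive measure, $P=0$.

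The forms are therefore uniformly positive definite for large $d$. There is $P_*\in\mathcal V$ with bounded coefficients such that $\mathbb E(P_*^\circ P^\circ)=\mathcal L(P)$ on $\mathcal V$. Take $\psi=P_*^\circ$. Then $\mathbb E(\psi P)=\mathbb E(P_*^\circ P^\circ)$ on $\mathcal V$, and $\mathbb E(\psi P)=0$ for polynomials in $t$. This proves (14), and the other properties of $\psi$ hold by construction.

For small $\alpha_0$ we have $|\alpha\psi|\le1/2$. Our alternative has shared covariance $\Sigma_v$, and the law of $(D,\Xi)$ is tilted by $1+\alpha\psi$. Let $p_0$ and $p_v$ be the densities of one study under the reference and the alternative. We will prove
$$\chi^2(p_v\,\|\,p_0)\le K\alpha^2\theta^{2r+2}/d.\tag{15}$$
The KL divergence for $S$ studies is then at most $K\alpha_0^2d$, which proves the theorem.

**Step 3: Moment tensors.** A reference study is $M+Z$, where $M=\sqrt\beta\,\Xi D\zeta$. The matrices $\zeta$ and $Z$ are independent standard Gaussian, of orders $r\times m$ and $d\times m$. Under the alternative, we tilt and replace $M$ by $M_v=M+\sqrt\gamma\,vg^{\rm T}$, with $g$ an independent standard Gaussian vector.

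For an indicator $w=w(\zeta)$, define
$$\Delta_k(w)=\mathbb E\{w(1+\alpha\psi)M_v^{\otimes k}\}-\mathbb E(wM^{\otimes k}).$$
Given $\Gamma$, the columns of $M$ and $M_v$ are centered Gaussian, with covariances $\Gamma$ and $\Gamma+\gamma vv^{\rm T}$. Their moments of order $2j$ are polynomials of degree $j$ in these covariances. Hence (13) gives $\Delta_k(1)=0$ for $k\le2r+1$. Also $\Delta_0(w)=0$. We claim that, for $k\ge1$,
$$\frac{\|\Delta_k(w)\|^2}{k!}\le\frac{\alpha^2}{d}(K\theta)^k\,\mathbb E\{w(1+\|\zeta\|_F/\sqrt m)^k\}.\tag{16}$$

Use primes for an independent copy. Put $\varrho=\|\zeta'\zeta^{\rm T}\|_F/\sqrt m$ and $\mu_k=\mathbb E\{ww'(1+\varrho/\sqrt k)^k\}$. Given everything except $\Xi$,
$$\langle M,M'\rangle=\beta\langle\Xi,\Xi'D'\zeta'\zeta^{\rm T}D\rangle$$
is a linear form whose coefficient vector has norm at most $K\theta\varrho$. Its conditional $L^k$ norm is therefore at most $K\sqrt k\,\theta\varrho$. It follows that $T_i=\mathbb E\{w(1+\alpha\psi)M^{\otimes i}\}$ satisfies
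$$\|T_i\|^2\le K(K\theta k)^i\mu_k\qquad(0\le i\le k).$$

First we bound the effect of $g$. The tensor $\mathbb E(vg^{\rm T})^{\otimes2}$ has norm $\sqrt m$, and $\gamma\sqrt m=\alpha\theta/\sqrt d$. Wick's formula gives
$$\|\mathbb E\{w(1+\alpha\psi)M_v^{\otimes k}\}-T_k\|\le\sum_{1\le i\le k/2}\binom k{2i}(2i-1)!!\Big(\frac{\alpha\theta}{\sqrt d}\Big)^i\|T_{k-2i}\|\le\frac{\alpha}{\sqrt d}(K\theta k)^{k/2}\mu_k^{1/2}.$$

Next we bound the effect of the tilt. Split $\langle M,M'\rangle=a+b$, where $b$ is the contribution of the first row. The $L^k$ bound above also holds for $a$. Wherever $\psi\psi'\ne0$, we have $|b|\le\bar b:=K\theta\varrho/\sqrt d$.

Let $\omega=(D,\Xi_\perp,\zeta)$. Both $\mathbb E(\psi\mid\omega)$ and $\mathbb E(\psi\xi\mid\omega)$ vanish. The terms of orders zero and one in $b$ therefore drop out, and for $k\ge2$,
$$\|\mathbb E(w\psi M^{\otimes k})\|^2=\mathbb E\{ww'\psi\psi'(a+b)^k\}\le Kk^2\,\mathbb E\{ww'\bar b^2(|a|+\bar b)^{k-2}\}\le d^{-1}(K\theta k)^k\mu_k.$$
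For $k=1$ the left side is zero.

Finally, given $\zeta$, the $L^k$ norm of $\varrho$ is at most $K\sqrt k\,\|\zeta\|_F/\sqrt m$. Together with $k!\ge(k/e)^k$, these bounds prove (16).

**Step 4: Typical factors.** Let $w$ indicate the event $\|\zeta\|_F^2\le m/\theta$. Split each density as $p=p^{\rm in}+p^{\rm out}$ according to this event. The atom at $D=0$ gives $p_0\ge\varphi/2$, where $\varphi$ is the standard Gaussian density. Therefore
$$\chi^2(p_v\,\|\,p_0)\le4\int\frac{(p_v^{\rm in}-p_0^{\rm in})^2}{\varphi}+2\int\frac{(p_v^{\rm out}-p_0^{\rm out})^2}{p_0^{\rm out}}.\tag{17}$$

On $\{w=1\}$ the matrix $M$ is bounded, and $\gamma<1$. Both ratios $p^{\rm in}/\varphi$ thus lie in $L^2(\varphi)$. By Parseval's identity for Hermite polynomials, the first integral equals $\sum_k\|\Delta_k(w)\|^2/k!$.

Each fixed moment of $\|\zeta\|_F/\sqrt m$ is bounded uniformly in $m$. We apply (16) in three ranges.

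- For $k\le2r+1$, we have $\Delta_k(w)=-\Delta_k(1-w)$. By Markov's inequality, the expectation in (16) for $1-w$ is at most $K\theta^{2r+2}$.
- For $2r+2\le k<4r+4$, the expectation is bounded, so the term is at most $K\alpha^2\theta^k/d$.
- For $k\ge4r+4$, the definition of $w$ bounds the term by $\alpha^2(K\theta)^{k/2}/d$.

For small $\theta$, the sum is at most $K\alpha^2\theta^{2r+2}/d$.

**Step 5: Large factors.** The variable $\omega$ has the same law under both hypotheses. By convexity, the second integral in (17) is at most $\mathbb E\{(1-w)\chi^2_\omega\}$, where $\chi^2_\omega$ is the divergence conditional on $\omega$.

Given $\omega$, only the first row of the data changes its law, and it is independent of the other rows. Let $q_0$, $q_1$ and $q_2$ be its densities under the reference, under the tilt alone, and under the full alternative. Since $q_1\le2q_0$,
$$\chi^2_\omega\le4\chi^2(q_2\,\|\,q_1)+2\chi^2(q_1\,\|\,q_0).$$
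Conditioning further on $\xi$ gives $\chi^2(q_2\,\|\,q_1)\le(1-\gamma^2)^{-m/2}-1\le Km\gamma^2$.

We next show that $\chi^2(q_1\,\|\,q_0)\le K\alpha^2\beta^2\|\zeta\|_F^4$. If $\beta\|\zeta\|_F^2\ge1$, this follows from $|\psi|\le K$. Otherwise, let $\nu=\sqrt\beta\,\zeta^{\rm T}D\xi$ be the mean of the row given $\xi$, and let $\varphi$ now be the standard Gaussian density on $\mathbb R^m$. Symmetry of $\xi$ and Jensen's inequality give
$$q_0/\varphi\ge\mathbb E(e^{-\|\nu\|^2/2}\mid\omega)\ge1/K.$$
With primes denoting conditionally independent copies,
$$\int\frac{(q_1-q_0)^2}{\varphi}=\alpha^2\,\mathbb E\{\psi\psi'(e^{\nu^{\rm T}\nu'}-1-\nu^{\rm T}\nu')\mid\omega\}\le K\alpha^2\beta^2\|\zeta\|_F^4.$$

The chi-square tail bound now gives
$$\mathbb E\{(1-w)\chi^2_\omega\}\le K\alpha^2\beta^2\,\mathbb E\{(1-w)(m+\|\zeta\|_F^4)\}\le\frac{K\alpha^2\theta^2}{d}\,me^{-m/(K\theta)}\le\frac{K\alpha^2\theta^{2r+2}}{d}.$$
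This proves (15). ∎

### A.4 Proof of Theorem 2

Here $K$ and $a$ may depend on $(d,r,\lambda)$ and may increase between occurrences. Observations can be discarded, so it suffices to treat $m=r$. We use Markov's inequality for polynomials (Wilhelmsen, 1974): on a fixed convex body, a polynomial $P$ of degree $N$ satisfies $\sup\|\nabla P\|\le KN^2\sup|P|$.

Let $\mathcal U_N$ consist of the functions $F(\Omega)=\mathbb E\,Q(Y)$, where $Y$ has $r$ independent $\mathrm N_d(0,\Omega)$ columns and $Q$ is a polynomial of degree at most $2N$. These are polynomials of degree at most $N$ in $\Omega$. The space is invariant under the substitutions $\Omega\mapsto A\Omega A^{\rm T}$ and $\Omega\mapsto\Omega+tI$ for $t\ge0$.

**Lemma 5.** *For every $F\in\mathcal U_N$,*
$$|F(I)|\le KN^a\sup\{|F(\Gamma)|:0\preceq\Gamma\preceq I,\ \operatorname{rank}\Gamma\le r\}.$$

With $r+1$ columns this would be false, as a principal minor of order $r+1$ shows.

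*Proof.* We may assume that $d-r$ is even. Otherwise, append a coordinate that $Q$ ignores; taking a principal submatrix preserves both constraints on $\Gamma$.

Average $Q$ over left and right orthogonal transformations. This preserves $F(I)$ and does not increase the supremum. Now $Q(Y)=f(Y^{\rm T}Y)$, where $f$ depends only on eigenvalues.

Thus $F(I)$ is the mean of $f(W)$ for an $r\times r$ Wishart matrix $W$ with $d$ degrees of freedom and scale $I$. For square $X$, the matrices $X^{\rm T}X$ and $XX^{\rm T}$ have the same eigenvalues. So $F(H\oplus0)$ is the mean of $f(W)$ with $r$ degrees of freedom and scale $H$. The Wishart densities give
$$F(I)=c_1\int f(W)\det(W)^{(d-r)/2}\,\det(W)^{-1/2}e^{-\operatorname{tr}W/2}\,dW,$$
$$\det(H)^{r/2}F(H\oplus0)=c_2\int f(W)\det(W)^{-1/2}e^{-\operatorname{tr}(H^{-1}W)/2}\,dW,$$
with normalizing constants $c_1$ and $c_2$.

The factor $\det(W)^{(d-r)/2}$ is a polynomial, so it can be produced by differentiating the second integral in $H^{-1}$. Hence $F(I)$ is a fixed linear combination of derivatives of $H\mapsto F(H\oplus0)$ at $H=I$, of order at most $r(d-r)/2$. Repeated application of Markov's inequality on $\{0\preceq H\preceq I\}$ proves the lemma. ∎

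**Proof of Theorem 2.** Let $G$ be the law of $\Phi\Phi^{\rm T}$, where $\Phi$ is uniform on $\{\Phi\in\mathbb R^{d\times r}:\|\Phi\|_F^2\le h\}$. For large $d$, Lemma 1 applies to the columns of $\Phi/\sqrt h$, with $a_0$ depending only on $r$. The same holds after any tilt with density in $[1/2,3/2]$. Choose $h\geq1$ large enough that (C3) holds for all these laws.

Let $\mathcal K=\{\Omega\succeq0:\operatorname{tr}\Omega\le h\}$. For $\Omega\in\mathcal K$, apply Lemma 5 to $F(\Omega^{1/2}\cdot\Omega^{1/2})$. This gives
$$\sup_{\mathcal K}|F|\le KN^a\sup_{\|\Phi\|_F^2\le h}|F(\Phi\Phi^{\rm T})|.$$
By Markov's inequality, $|F(\Phi\Phi^{\rm T})|$ is at least half its maximum on a fraction $N^{-2dr}/K$ of the ball. Therefore
$$\sup_{\mathcal K}|F|\le KN^a\int|F|\,dG.$$

For $\gamma\le N^{-2}/K$, Taylor's formula and Markov's inequality on $\mathcal K$ give
$$|F(\Gamma-\gamma I)-F(\Gamma)|\le K\gamma N^2\sup_{\mathcal K}|F|\qquad(\Gamma\in\mathcal K).$$
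Take $\gamma=N^{-a-2}/K$. The functional $F\mapsto\int\{F(\Gamma-\gamma I)-F(\Gamma)\}\,dG$ then has norm at most $1/2$ on $\mathcal U_N\subset L^1(G)$. By the Hahn–Banach theorem, there is $\psi$ with $|\psi|\le1/2$ and
$$\int F(\Gamma)(1+\psi)\,dG=\int F(\Gamma-\gamma I)\,dG\qquad(F\in\mathcal U_N).$$

Taking $F=1$ shows that $G'=(1+\psi)G$ is a probability law. Applying the identity to $F\{(1+\gamma)I+\cdot\}$ shows that one study has the same moments up to order $2N$ under $(I,G)$ and under $((1+\gamma)I,G')$.

It remains to bound the distance between these two laws. All conditional covariances $\Omega$ lie between $I$ and $bI$, where $b=h+2$. Expand the likelihood ratio of $\mathrm N(0,\Omega)^{\otimes r}$ to $\mathrm N(0,bI)^{\otimes r}$ in Hermite polynomials. Only components $f_{2k}$ of even degree $2k$ occur, and Mehler's formula gives
$$\sum_ks^k\|f_{2k}\|_{L^2}^2=\det\{I-s(I-\Omega/b)^2\}^{-r/2}.$$
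This is uniformly bounded at $s=(1-1/b)^{-1}>1$. The part of degree above $2N$ therefore has $L^2$ norm at most $Ks^{-N/2}$, and the same holds for mixtures over $\Omega$.

The lower-degree parts of our two mixtures coincide. Their total variation distance is thus at most $Ks^{-N/2}$, which is at most $1/(2S)$ for $N=\lceil K\log S\rceil$. The laws of the full data are then within total variation distance $1/2$, while the shared covariances differ by $\gamma I$. Under one of the two laws, any estimator errs by at least $\gamma/2$ with probability at least $1/4$. ∎

### A.5 Proofs of the Corollaries

**Proof of Corollary 1.** In (6), a term with $l\ge2$ and $j<r-r'$ is bounded by the term indexed by $(j+1,l-1)$. Repeating this reduction leaves only terms with $l\le r'+1$. The argument following (12) then applies with $r'$ in place of $r$.

For the lower bound, use Section A.3 with rank $r'$. Under every hypothesis, add $r-r'$ independent factors with $\mathrm N_d(0,\ell I/d)$ loadings. For large enough $\ell$, Lemma 1 gives all the required conditions. This adds independent noise with a common law to the data, which cannot increase KL divergence. ∎

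**Proof of Corollary 2.** (a) Every hypothesis in our lower bounds, taken in dimension $q$, has shared covariance $\Sigma^\circ\succeq I$ and specific term $\Phi_s\Phi_s^{\rm T}$. Embed it in (2) by setting
$$\Delta=I/2,\qquad\Lambda=V(\Sigma^\circ-I/2)^{1/2},\qquad A_s=(\Sigma^\circ-I/2)^{-1/2}\Phi_s.$$
The data orthogonal to $V$ are independent noise with a fixed law, and $V^{\rm T}\Sigma V=\Sigma^\circ$.

(b) The data $\check V^{\rm T}Y_{s,i}$ follow (1) with shared covariance $\check V^{\rm T}\Sigma\check V$. Their specific terms are $U\Gamma_s^\circ U^{\rm T}$, where $U=\check V^{\rm T}V$ has squared singular values in $[1/2,1]$. By (5),
$$2^{-j}e_j(\Gamma^\circ)\le e_j(U\Gamma^\circ U^{\rm T})\le e_j(\Gamma^\circ),\qquad R_j(U\Gamma^\circ U^{\rm T})\preceq UR_j(\Gamma^\circ)U^{\rm T}.$$
So (C2) and (C3) hold with constants $2^rL$ and $2^{-r}\lambda$.

Let $\widehat\Sigma^\circ$ be the output of Algorithm 1 on these data, and put $\check P=\check V\check V^{\rm T}$. Define
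$$\widehat\Sigma=\check\Sigma-\check P\check\Sigma\check P+\check V\widehat\Sigma^\circ\check V^{\rm T}.$$
Then
$$\|\widehat\Sigma-\Sigma\|\le\|\widehat\Sigma^\circ-\check V^{\rm T}\Sigma\check V\|+2\eta+\|\mathbb E\Gamma-\check P(\mathbb E\Gamma)\check P\|.$$
The last term is at most $2\eta\|\mathbb E\Gamma\|$, and Theorem 1(a) bounds the first. ∎

## References

Bandeira, A. S., Niles-Weed, J. and Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning*, 2, 25–75.

Chandra, N. K., Dunson, D. B. and Xu, J. (2025). Inferring covariance structure from multiple data sources via subspace factor analysis. *Journal of the American Statistical Association*. arXiv:2305.04113.

De Vito, R., Bellio, R., Trippa, L. and Parmigiani, G. (2019). Multi-study factor analysis. *Biometrics*, 75, 337–346.

De Vito, R., Bellio, R., Trippa, L. and Parmigiani, G. (2021). Bayesian multistudy factor analysis for high-throughput biological data. *Annals of Applied Statistics*, 15, 1723–1741.

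Drton, M., Massam, H. and Olkin, I. (2008). Moments of minors of Wishart matrices. *Annals of Statistics*, 36, 2261–2283.

Gu, Y., Liao, K. and Cai, T. (2026). Unveiling invariant and transferable latent factors across heterogeneous environments via ATLAS. arXiv:2607.18209.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46, 2844–2870.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Annals of Mathematical Statistics*, 27, 887–906.

Li, J. and Lyu, Z. (2025). Spectral joint subspace estimation for heterogeneous multi-view data: geometry and reweighting. arXiv:2512.02866.

Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Foundations of Computational Mathematics*, 19, 1145–1190.

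Mauri, L., Anceschi, N. and Dunson, D. B. (2025). Spectral decomposition-assisted multi-study factor analysis. arXiv:2502.14600.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica*, 16, 1–32.

Shi, N. and Al Kontar, R. (2024). Personalized PCA: decoupling shared and unique features. *Journal of Machine Learning Research*, 25.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Weyl, H. (1939). *The Classical Groups*. Princeton University Press.

Wilhelmsen, D. R. (1974). A Markov inequality in several dimensions. *Journal of Approximation Theory*, 11, 216–220.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48, 1981–2007.

Yang, K. and Wu, Y. (2026). Finite-resolution information in Gaussian covariance sketches. arXiv:2612.16060.

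Yang, Y. and Ma, C. (2025). Estimating shared subspace with AJIVE: the power and limitation of multiple data matrices. arXiv:2501.09336.
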